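\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[width=150mm,height=220mm,centering]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\rmd}{\,\mathrm d}
\newcommand{\Lloc}{L^1_{loc}(\mathbb R)}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[STFT phase retrieval from two frequencies]
{STFT Phase Retrieval of Nonseparable $L^p$ Signals
with Two Windows and Two Frequencies}
\author{Claude}
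\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many frequencies are needed for STFT phase retrieval with
two compactly supported windows when all times are observed. The
semi-discrete uniqueness theorem of Chen, Lu, Sun and Zhao uses an
infinite sequence of frequencies. We show that the optimal number for
$L^p$ signals, $1\le p<\infty$, is two. For a Baire-generic real, even,
smooth window on $[-B,B]$ and its derivative, the frequencies $0$ and
$1/(2B)$ determine every $2B$-nonseparable $L^p$ signal up to a global
phase, whereas one frequency fails for every pair of compactly supported
windows. For $2B$-nonseparable locally integrable signals, the same
windows need exactly three frequencies. For the window pair of Chen et
al., built from $\cos^\alpha(\pi x/(2B))$, $\alpha\ge0$, with modulation
$1/(2B)$, a finite set of frequencies suffices for these signals if and
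only if $\alpha$ is not an integer, and then ten are enough.
\end{abstract}

\maketitle

\section{Introduction}

Many detectors in optics and acoustics respond to intensity alone. Phase
retrieval asks whether a signal $f$ can nevertheless be identified from
the moduli of linear measurements. The most one can expect is to
identify it up to a factor in $\T:=\{z\in\C:|z|=1\}$, and we write
$f\sim g$ if $g=\lambda f$ for some $\lambda\in\T$. The measurements
considered here are values of the short-time Fourier transform (STFT)
\[
 \mathcal V_\phi f(t,\omega)
 =\int_\R f(x)\overline{\phi(x-t)}e^{-2\pi ix\omega}\rmd x .
\]

Grohs and Liehr \cite{GL} proved that one window and a lattice, or even a
family of equidistant parallel lines, never determine all signals in
$L^2(\R)$. Grohs, Liehr and Rathmair \cite{GLR} overcame this obstruction
with four windows; see also \cite{SZ}. For windows of Gaussian type,
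finitely many lines can be enough. A theorem of Wellershoff \cite{W}
implies that the Gaussian window and three parallel lines with rationally
independent distances suffice. Jaming and Rathmair \cite{JR} obtained
uniqueness from the moduli of three convolutions, whose kernels are
combinations of the Gaussian and its derivative. These two results depend
on the analyticity of the transforms involved.

We are interested in windows supported in an interval $[-B,B]$. Then
$\mathcal V_\phi f(\cdot,\omega)$ is in general not analytic. Moreover, no
translate of the window bridges a gap of length $2B$ in the signal, so a
hypothesis of the following kind is needed (compare \cite{Bar}).

\begin{definition}[\cite{CLSZ}]
A function is $L$-nonseparable if it does not vanish almost everywhere on
any interval of length $L$.
\end{definition}

Given two windows $\phi,\psi$, a set $E$ of times and a set $\Sigma$ of
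frequencies, consider
\begin{equation}\label{eq:data}
 \{|\mathcal V_\phi f(t,\omega)|,\ |\mathcal V_\psi f(t,\omega)|:\
 t\in E,\ \omega\in\Sigma\}.
\end{equation}
We say that \eqref{eq:data} \emph{determines} $f$ if every $g\in\Lloc$
with the same measurements satisfies $g\sim f$.

Chen, Lu, Sun and Zhao \cite{CLSZ} considered windows satisfying
\begin{equation}\label{eq:class}
 \supp\phi\subset[-B,B],\qquad \overline{\phi(-x)}=\phi(x),\qquad
 \phi\ne0\ \text{ a.e. on }[-B,B],
\end{equation}
together with $\psi(x)=\phi(x)(e^{2\pi ibx}-1)$, $0<b\le1/(2B)$. They
proved that \eqref{eq:data} with $E=\R$ determines every
$2B$-nonseparable $f\in\Lloc$ if $\Sigma=(4B)^{-1}\Z$, or if $\Sigma$ is a
positive sequence with $\limsup n/\omega_n>4B$
\cite[Theorem 3.4]{CLSZ}. They also found the optimal time step for these
windows, and developed reconstruction algorithms in \cite{CLSZ2}. Their
uniqueness proof first recovers the bandlimited function
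$|\mathcal V_\phi f(t,\cdot)|^2$ from its samples, which requires
infinitely many frequencies.

We ask how small $\Sigma$ can be. To our knowledge, no finite set
$\Sigma$ was known to work for compactly supported windows and all
nonseparable $L^p$ signals. It turns out that the optimal number of
frequencies is two. Let $\mathcal W_B$ be the Fr\'echet space of real,
even $C^\infty$ functions on $\R$ supported in $[-B,B]$, with the topology
given by the $C^s$ norms, $s\ge0$.

\begin{theorem}\label{thm:main}
For every $B>0$ there is a dense $G_\delta$ set
$\mathcal G\subset\mathcal W_B$, consisting of windows which satisfy
\eqref{eq:class}, with the following property. If $\phi\in\mathcal G$,
$\psi=\phi'$ and $1\le p<\infty$, then every $2B$-nonseparable
$f\in L^p(\R)$ is determined by \eqref{eq:data} with
\[
 E=\R,\qquad \Sigma=\{0,\ 1/(2B)\}.
\]

Moreover, one frequency is never enough. For any compactly supported
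$\phi,\psi\in L^1(\R)$ and any $\omega\in\R$, some Schwartz function
without zeros is not determined by \eqref{eq:data} with $E=\R$ and
$\Sigma=\{\omega\}$.
\end{theorem}

For signals of arbitrary growth, these windows need exactly one more
frequency. With that frequency, uniqueness becomes local in time.

\begin{theorem}\label{thm:loc}
Let $\phi\in\mathcal G$, $\psi=\phi'$ and
$\Sigma=\{0,\ 1/(2B),\ 3/(2B)\}$.
\begin{enumerate}
\item[(i)] Every $2B$-nonseparable $f\in\Lloc$ is determined by
\eqref{eq:data} with $E=\R$.
\item[(ii)] If $0<a<2B$ and $\varepsilon>0$, then every
$(2B-a)$-nonseparable $f\in\Lloc$ is determined by \eqref{eq:data} with
$E=a\Z+(-\varepsilon,\varepsilon)$.
\end{enumerate}

Moreover, for any compactly supported $\phi\in C^1(\R)$ and $\psi=\phi'$,
assertion {\rm(i)} fails for every set $\Sigma$ of two frequencies.
\end{theorem}

The set $\mathcal G$ comes from Baire's theorem, and the second window
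$\phi'$ differs from the one in \cite{CLSZ}. Our last result treats
explicit windows of exactly the form used there.

\begin{theorem}\label{thm:cos}
Let $\alpha\ge0$ and
\[
 \phi(x)=\cos^\alpha\Big(\frac{\pi x}{2B}\Big)1_{[-B,B]}(x),\qquad
 \psi(x)=\phi(x)(e^{\pi ix/B}-1).
\]
If $\alpha$ is not an integer, then assertions {\rm(i)} and {\rm(ii)} of
Theorem~\ref{thm:loc} hold with $\Sigma=\{n/(10B):n=0,1,\dots,9\}$.

If $\alpha$ is an integer, then {\rm(i)} fails for every finite set
$\Sigma$, even for Schwartz signals which are nonzero almost everywhere.
\end{theorem}

The use of a function and its derivative goes back to McDonald \cite{McD}
and appears in \cite{JR}: an analytic function $F$ is determined by $|F|$
and $|F'|$ up to a rotation or a reflection of $\C$. For smooth $F$, this
isometry can change from one interval to the next. Our main step is to
construct windows for which such changes can be ruled out. They have a
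unique continuation property at a single point (Definition~\ref{def:adm}),
which is reminiscent of the local two-circles theorem of Berenstein and
Gay \cite{BG}. Theorem~\ref{thm:cos} uses an expansion of mean-periodic
functions in the spirit of Schwartz \cite{Sch}, and the role of
non-integer exponents parallels the antilocality of fractional operators
\cite{SG}. The lower bounds use the standard device of comparing $u+v$
with $u-v$, as in \cite{BCE}. All results concern uniqueness only, not
stability.

Section 2 gathers the auxiliary facts. Section 3 constructs the set
$\mathcal G$. Section 4 proves Theorems~\ref{thm:main} and~\ref{thm:loc},
each followed by the example which shows its sharpness. Section 5 treats
powers of the cosine.

\section{Preliminaries}

\subsection{Notation}
Put $e_\zeta(x)=e^{i\zeta x}$ for $\zeta\in\C$, $D=-i\,\mathrm d/\mathrm dx$
and $I_t=[t-B,t+B]$. Identities between locally integrable functions hold
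almost everywhere. A smooth function is \emph{flat} at $t$ if it vanishes
at $t$ together with all its derivatives.

For compactly supported $\kappa\in L^1(\R)$, let
$\widetilde\kappa(z)=\int\kappa(x)e^{-izx}\rmd x$, $z\in\C$. Then
\begin{equation}\label{eq:mod}
 e_\zeta*\kappa=\widetilde\kappa(\zeta)e_\zeta,\qquad
 (e_\zeta u)*\kappa=e_\zeta\cdot\big(u*(e_{-\zeta}\kappa)\big).
\end{equation}
We call $\kappa(x)=\overline{\phi(-x)}e^{2\pi i\omega x}$ the
\emph{kernel} of the pair $(\phi,\omega)$. It satisfies
$|\mathcal V_\phi f(\cdot,\omega)|=|f*\kappa|$.

\subsection{Convolution equations}
The following facts are classical.

\begin{lemma}\label{lem:conv}
Let $\kappa\in L^1(\R)$ have compact support.
\begin{enumerate}
\item[(i)] $\widetilde\kappa$ has infinitely many zeros in $\C$.
\item[(ii)] If $\kappa\ne0$, $u\in L^p(\R)$ with $1\le p<\infty$, and
$u*\kappa=0$, then $u=0$.
\item[(iii)] Let $\kappa$ be continuous with $\supp\kappa=[-B,B]$. If
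$u\in\Lloc$ vanishes on $I_{t_0}$ and $u*\kappa$ vanishes between $t_0$
and $t_1$, then $u$ vanishes on $I_{t_1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Otherwise $\widetilde\kappa$ is a nonzero polynomial times an
exponential, by Hadamard's theorem. This contradicts the
Riemann--Lebesgue lemma.

(ii) The Fourier transform of $u$ is supported in a discrete set. Convolve
$u$ with a Schwartz function whose Fourier transform is a bump equal to
$1$ near one point of this set and to $0$ near the others. The result is a
polynomial times an exponential and lies in $L^p$, so it is zero.

(iii) By symmetry, let $t_1>t_0$, and put $v=u1_{[t_0+B,t_1+B]}$. Then
$v*\kappa=0$ on $(-\infty,t_1]$. If $v\ne0$, Titchmarsh's theorem
\cite[Theorem 4.3.3]{H} gives
$\min\supp(v*\kappa)=\min\supp v-B<t_1$, a contradiction.
\end{proof}

\subsection{The modulus of a function and of its derivative}
The real-linear isometries of $\C$ are the \emph{rotations}
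$z\mapsto\lambda z$ and the \emph{reflections} $z\mapsto\lambda\bar z$,
$\lambda\in\T$. The next lemma is a version of \cite[Lemma 2.7]{JR} for
smooth functions.

\begin{lemma}\label{lem:iso}
Let $F,G$ be smooth functions with $|F|=|G|$ and $|F'|=|G'|$ near $t$. Let
$\mathcal O(t)$ be the set of real-linear isometries $\rho$ such that
$G-\rho F$ is flat at $t$. Then one of the following holds.
\begin{enumerate}
\item[(i)] $\mathcal O(t)$ contains both a rotation and a reflection.
\item[(ii)] $\mathcal O(t)$ has exactly one element $\rho$, and $G=\rho F$
near $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $F$ is flat at $t$, so is $G$, and (i) holds. Otherwise $F$ and $G$
vanish at $t$ to the same finite order $m\ge0$, and near $t$,
\[
 F(s)=(s-t)^mr(s)e^{i\theta(s)},\qquad G(s)=(s-t)^mr(s)e^{i\eta(s)},
\]
where $r>0$ and $r,\theta,\eta$ are smooth and real. From $|F'|=|G'|$ we
get $|\theta'|=|\eta'|$.

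If $\theta'$ is flat at $t$, so is $\eta'$. Then the rotation and the
reflection which take $e^{i\theta(t)}$ to $e^{i\eta(t)}$ both belong to
$\mathcal O(t)$.

If $\theta'$ is not flat at $t$, then $\theta'$ and $\eta'$ vanish to the
same finite order. Hence $\eta'/\theta'$ extends continuously to $t$, and
is identically $1$ or identically $-1$ near $t$. Thus $G=\rho F$ near $t$
for an isometry $\rho$. If $\mathcal O(t)$ had a second element, then
$\im(e^{-ic}F)$ would be flat at $t$ for some $c\in\R$. So would be
$\sin(\theta-c)$, and hence $\theta'$, a contradiction.
\end{proof}

\subsection{From local to global phases}
For $f,g\in\Lloc$, put
\[
 \Omega(f,g)=\{t\in\R:\ f\not\sim g\text{ on }I_t\}.
\]

\begin{lemma}\label{lem:glue}
The set $\Omega=\Omega(f,g)$ is open. Furthermore, $f\sim g$ in each of
the following cases:
\begin{enumerate}
\item[(i)] $f$ is $2B$-nonseparable and $\Omega=\emptyset$;
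\item[(ii)] $0<a<2B$, $f$ is $(2B-a)$-nonseparable and
$\Omega\cap a\Z=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $t_n\to t$ and $g=\lambda_nf$ on $I_{t_n}$, then $g=\lambda f$ on $I_t$
for any limit point $\lambda\in\T$ of $(\lambda_n)$. So $\Omega$ is open.

In case (i), there is a unique $\lambda(t)\in\T$ with $g=\lambda(t)f$ on
$I_t$. For $s$ near $t$, $f$ is not zero on $I_s\cap I_t$. Hence
$\lambda(t)$ is locally constant, and therefore constant. In case (ii),
the phases on $I_{ma}$ and $I_{(m+1)a}$ agree, because these intervals
overlap in an interval of length $2B-a$.
\end{proof}

\section{Construction of the window functions}

In this section and the next, we rescale so that $B=\pi$. For
$\phi\in\mathcal W_\pi$, put
\[
 \mathcal N_t=\{u\in\Lloc:\ u*\phi\text{ is flat at }t\}.
\]
This is a complex vector space. It is closed under conjugation since
$\phi$ is real.

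\begin{definition}\label{def:adm}
A window $\phi\in\mathcal W_\pi$ is admissible if the following holds for
every $t\in\R$. Whenever finitely many functions $u_k\in\mathcal N_t$,
indexed by distinct integers $k$, satisfy $\sum_ke_ku_k=0$ on $I_t$, each
$u_k$ vanishes on $I_t$.
\end{definition}

By translation, it is enough to check this for $t=0$. Note that
$u\in\mathcal N_0$ if and only if $\int u\cdot A(D)\phi=0$ for all
polynomials $A$.

An admissible window satisfies \eqref{eq:class}. Indeed, let $Z$ be its
zero set in $I_0$. The window is flat at every non-isolated point of $Z$,
so $1_Z$ and $e_11_Z$ belong to $\mathcal N_0$. The relation
$e_1\cdot1_Z-e_0\cdot(e_11_Z)=0$ now shows that $Z$ is a null set.

We shall approximate windows by truncated trigonometric polynomials, which
we encode by rational functions. Let $\mathcal R$ be the space of rational
functions $R$ with $R(z)=O(z^{-2})$ at infinity whose poles are simple and
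lie in $\Z$. For $R\in\mathcal R$, put
\[
 T_R(x)=1_{[-\pi,\pi]}(x)\sum_{n\in\Z}(-1)^n\Res(R,n)\,e^{inx}.
\]
The $j$-th derivative of the sum at $\pm\pi$ is $i^j\sum_nn^j\Res(R,n)$,
which is $i^j$ times the coefficient of $z^{-j-1}$ in the expansion of $R$
at infinity. Hence every trigonometric polynomial vanishing at $\pm\pi$,
truncated to $I_0$, has the form $T_R$, and
\begin{equation}\label{eq:smooth}
 T_R\in C^r(\R)\quad\Longleftrightarrow\quad R(z)=O(z^{-r-2}).
\end{equation}
In particular, if $A\ne0$ is a polynomial and $AR\in\mathcal R$, then
\begin{equation}\label{eq:calc}
 T_R\in C^{\deg A}(\R)\quad\text{and}\quad A(D)T_R=T_{AR}.
\end{equation}
Also, $T_{R(\cdot-k)}=(-1)^ke_kT_R$ for $k\in\Z$, and $T_R$ is real and
even if and only if $R$ is real and odd.

The following lemma lets us make $T_R$ smoother by a small perturbation,
while adding its new frequencies in blocks of consecutive integers.

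\begin{lemma}\label{lem:far}
Let $s,K\ge0$ be integers, and let $R\in\mathcal R$ be real and odd with
$R(z)=O(z^{-s-2K-2})$. Put
\[
 H_n(z)=\prod_{|k|\le K}\Big(1-\frac{(z-k)^2}{n^2}\Big).
\]
For all large integers $n$, the function $R/H_n$ has the same properties
as $R$, and $T_{R/H_n}\to T_R$ in $C^s(\R)$ as $n\to\infty$.
\end{lemma}

\begin{proof}
The polynomial $H_n$ is real and even. For large $n$, its zeros $\pm n+k$,
$|k|\le K$, are simple and are not poles of $R$. This gives the first
assertion. Since $H_n\to1$ pointwise, the residues of $R/H_n$ at the poles
of $R$ tend to those of $R$. At each of the $4K+2$ zeros of $H_n$ we have
$|H_n'|\ge c_Kn^{-2K-1}$ with $c_K>0$, so the residue of $R/H_n$ there is
$O(n^{-s-1})$. These terms contribute $O(1/n)$ to the $C^s$ norm on $I_0$.
\end{proof}

\begin{proposition}\label{prop:generic}
There is a dense $G_\delta$ set $\mathcal G\subset\mathcal W_\pi$
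consisting of admissible windows.
\end{proposition}

\begin{proof}
Let $\tau_m(x)=1_{[-\pi,\pi]}(x)(1+\cos x)e^{imx}$, $m\in\Z$. For integers
$K,l\ge1$, let $\mathcal U(K,m,l)$ be the set of $\phi\in\mathcal W_\pi$
for which there are polynomials $A_k$ and a continuous function $\gamma$
such that
\begin{equation}\label{eq:U}
 \sup_{I_0}\big|A_k(D)\phi-e_k\gamma-\delta_{k,0}\tau_m\big|<\frac1l,
 \qquad |k|\le K.
\end{equation}
These sets are open. Let $\mathcal G$ be their intersection.

Suppose that $\phi\in\mathcal G$, $u_k\in\mathcal N_0$ and
$\sum_{|k|\le K}e_ku_k=0$ on $I_0$. Integrate the function in
\eqref{eq:U} against $u_k$ and sum over $k$. This gives
\[
 \Big|\int u_0\tau_m\Big|\le\frac1l\sum_{|k|\le K}\|u_k\|_{L^1(I_0)}
\]
for all $l$ and $m$. So all Fourier coefficients of $(1+\cos x)u_0(x)$
vanish, and $u_0=0$ on $I_0$. Multiplying the relation by $e_{-k}$ and
enlarging $K$, we get the same for every $u_k$. Thus $\phi$ is admissible.

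By Baire's theorem, it remains to show that $\mathcal U(K,m,l)$ is dense.
Fix $\phi\in\mathcal W_\pi$ and an integer $s\ge0$, and put $r=s+2K$. We
approximate $\phi$ in $C^s$ in four steps.

(i) The function $\phi(x)/(1+\cos x)^{r+1}$ on $(-\pi,\pi)$ extends to a
smooth, real, even, $2\pi$-periodic function. Multiply its Fourier partial
sums by $(1+\cos x)^{r+1}1_{I_0}$. By \eqref{eq:smooth}, we obtain
arbitrarily good $C^s$ approximations of $\phi$ of the form $T_{P/Q}$,
where
\[
 Q(z)=\prod_{|n|\le N}(z-n),\qquad N>\max\{|m|,r\},
\]
and $P$ is a real even polynomial of degree at most $2N-r-1$.

Adding a small real constant to $P$, we may assume that $P(0)\ne0$. Then
replace $P(z)$ by $P(\theta z)$, where $\theta$ is real, close to $1$ and
outside a suitable countable set. After these changes, no zero of $P$ is
an integer, and no two distinct zeros differ by an integer. Thus $P$ is
coprime to $Q$, and the polynomials $P(z+k)$, $k\in\Z$, are pairwise
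coprime.

(ii) Fix an integer $J$ with $2J\ge(2K+1)\deg P+2$. Applying
Lemma~\ref{lem:far} $J$ times, we find positive integers $n_1<\dots<n_J$
such that, with
\[
 L_0(z)=\prod_{j=1}^J\Big(1-\frac{z^2}{n_j^2}\Big),\qquad
 L(z)=\prod_{|k|\le K}L_0(z-k),\qquad R=\frac P{QL},
\]
the function $R$ is a real odd element of $\mathcal R$, and $T_R$ is as
close to $T_{P/Q}$ in $C^s$ as we wish.

(iii) Since $N>|m|$, we have $\tau_m=T_{S/Q}$ for a polynomial $S$ with
$S/Q\in\mathcal R$. By (i) and the Chinese remainder theorem, there is a
polynomial $C$ of degree at most $(2K+1)\deg P$ such that
\[
 P\ \text{ divides }\ CQ+SL_0,\qquad
 P(z+k)\ \text{ divides }\ C(z)\quad\text{for }0<|k|\le K.
\]
The choice of $J$ ensures that $Y:=C/L_0\in\mathcal R$. Define the
polynomials
\[
 A_0=\frac{CQ+SL_0}{P}\cdot\frac L{L_0},\qquad
 A_k(z)=(-1)^k\,\frac{C(z-k)}{P(z)}\cdot\frac{Q(z)L(z)}{L_0(z-k)},
 \quad0<|k|\le K.
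\]
Then $A_kR=(-1)^kY(\cdot-k)+\delta_{k,0}S/Q\in\mathcal R$. Let $M$ be the
maximum of $s$ and the degrees of the $A_k$. By \eqref{eq:calc}, we have
$T_R\in C^M(\R)$ and
\begin{equation}\label{eq:exact}
 A_k(D)T_R=e_kT_Y+\delta_{k,0}\tau_m,\qquad|k|\le K.
\end{equation}

(iv) Shrink the support of $T_R$ by a slight dilation, and convolve with a
narrow real even mollifier. This gives elements of $\mathcal W_\pi$ which
are arbitrarily close to $T_R$ in $C^M(\R)$. By \eqref{eq:exact}, the
sufficiently close ones satisfy \eqref{eq:U} with $\gamma=T_Y$. Hence
$\mathcal U(K,m,l)$ is dense.
\end{proof}

\section{Phase retrieval from two or three frequencies}

Apart from the examples, $\phi\in\mathcal W_\pi$ is admissible and
$\psi=\phi'$ throughout this section. For $k\in\Z$, put
$V_kf=(e_{-k}f)*\phi$. Then
\[
 \mathcal V_\phi f\Big(t,\frac k{2\pi}\Big)=V_kf(t),\qquad
 \mathcal V_\psi f\Big(t,\frac k{2\pi}\Big)=-(V_kf)'(t).
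\]
Suppose that $f,g\in\Lloc$ have the same measurements at the frequency
$k/(2\pi)$ near the time $t$. Then Lemma~\ref{lem:iso} applies to $F=V_kf$
and $G=V_kg$, and we denote the resulting set by $\mathcal O_k(t)$. To an
isometry $\rho_k$ we attach the functions
\begin{equation}\label{eq:hk}
 h_k=\begin{cases}
 g-\lambda_kf,&\text{if }\rho_kz=\lambda_kz,\\
 g-\lambda_ke_{2k}\bar f,&\text{if }\rho_kz=\lambda_k\bar z,
 \end{cases}
 \qquad u_k=e_{-k}h_k .
\end{equation}
As $\phi$ is real, $V_kg-\rho_kV_kf=u_k*\phi$. So
$\rho_k\in\mathcal O_k(t)$ if and only if $u_k\in\mathcal N_t$. If $\rho_k$
is a reflection, $\lambda\in\T$ and $h=g-\lambda f$, then expanding both
sides shows that
\begin{equation}\label{eq:w}
 e_{-k}h+\lambda\lambda_ke_k\bar h=u_k+\lambda\lambda_k\bar u_k .
\end{equation}

The next lemma reduces the problem to linear equations on each interval
where uniqueness fails.

\begin{lemma}\label{lem:linear}
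Let $\mathcal K\subset\Z$ have at least two elements, and let
$J\subset\Omega(f,g)$ be an open interval. Suppose that $f$ and $g$ have
the same measurements \eqref{eq:data} with $E=J$ and
$\Sigma=\mathcal K/(2\pi)$. Then there are isometries $\rho_k$,
$k\in\mathcal K$, which are either all rotations or all reflections, such
that
\[
 u_k*\phi=0\quad\text{on }J,\qquad k\in\mathcal K.
\]
\end{lemma}

\begin{proof}
Fix $t\in J$ and distinct $j,k\in\mathcal K$. Assume that
$\mathcal O_j(t)$ contains a rotation $z\mapsto\lambda z$ and that
$\mathcal O_k(t)$ contains a reflection. Put $h=g-\lambda f=e_ju_j$. By
\eqref{eq:w},
\[
 e_{j-k}u_j+e_{k-j}(\lambda\lambda_k\bar u_j)
 -e_0(u_k+\lambda\lambda_k\bar u_k)=0 .
\]
The integers $j-k$, $k-j$, $0$ are distinct, and the three coefficients
lie in $\mathcal N_t$. Admissibility gives $u_j=0$ on $I_t$, which
contradicts $t\in\Omega(f,g)$.

All the sets $\mathcal O_k(t)$ are nonempty. It follows that alternative
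(ii) of Lemma~\ref{lem:iso} holds for each $k$, and that the isometries
are of the same type. By that alternative, they are locally constant in
$t$, and hence constant on $J$.
\end{proof}

\subsection{Signals in $L^p$}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\mathcal G$ from Proposition~\ref{prop:generic}. Suppose that
$f\in L^p(\R)$ and $g\in\Lloc$ have the same measurements for all times
and for $k=0,1$. By Lemma~\ref{lem:glue}, we have to show that
$\Omega=\Omega(f,g)$ is empty. If not, let $J$ be a component of $\Omega$,
and take $\rho_k$, $h_k$, $u_k$ from Lemma~\ref{lem:linear}. There are
three cases.

(i) $J$ has a finite endpoint $t_0$, and $\rho_0,\rho_1$ are rotations.

Since $u_k*\phi$ is smooth and vanishes on $J$, we have
$u_k\in\mathcal N_{t_0}$. Since $t_0\notin\Omega$, both $h_0=u_0$ and
$h_1=e_1u_1$ are constant multiples of $f$ on $I_{t_0}$, so they are
linearly dependent there. By admissibility, one of $u_0,u_1$ vanishes on
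$I_{t_0}$. By Lemma~\ref{lem:conv}(iii), it also vanishes on $I_t$ for
$t\in J$. This contradicts $J\subset\Omega$.

(ii) $J$ has a finite endpoint $t_0$, and $\rho_0,\rho_1$ are reflections.

Choose $\lambda\in\T$ such that $h=g-\lambda f$ vanishes on $I_{t_0}$. Let
$w_k$ be the common value of the two sides of \eqref{eq:w}. The left side
shows that $w_k=0$ on $I_{t_0}$, and the right side shows that
$w_k*\phi=0$ on $J$. Fix $t\in J$. By Lemma~\ref{lem:conv}(iii),
$w_0=w_1=0$ on $I_t$. Hence
\[
 0=w_0-e_1w_1=\lambda(\lambda_0-\lambda_1e_2)\bar h\quad\text{on }I_t .
\]
Thus $h=0$ on $I_t$, which again contradicts $J\subset\Omega$.

(iii) $J=\R$.

By \eqref{eq:mod}, $h_0*\phi=0$ and $h_1*(e_1\phi)=0$ on $\R$. So
$(h_0-h_1)*\phi*(e_1\phi)=0$, and $\phi*(e_1\phi)\ne0$. Since
$|h_0-h_1|\le2|f|$, Lemma~\ref{lem:conv}(ii) gives $h_0=h_1$, that is,
$u_0=e_1u_1$. Admissibility now yields $h_0=h_1=0$. For rotations, this
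means that $g=\lambda_0f$. For reflections, it gives
$(\lambda_0-\lambda_1e_2)\bar f=0$, so $f=g=0$. Both contradict
$\Omega=\R$.

The negative assertion follows from Example~\ref{ex:two}.
\end{proof}

\begin{example}\label{ex:two}
For any compactly supported $\kappa_1,\kappa_2\in L^1(\R)$, there are
Schwartz functions $f\not\sim g$ without zeros such that
$|f*\kappa_j|=|g*\kappa_j|$ on $\R$ for $j=1,2$.
\end{example}

\begin{proof}
We may assume that $\kappa_2\ne0$. Choose $\zeta\in\C$ with
$\widetilde\kappa_1(\zeta)=0$, and put $\eta_j=e_{-\zeta}\kappa_j$. Let
$v=v_0*\bar\eta_2$, where $v_0\in C_c^\infty(\R)$ is real and nonzero. Then
$v\in C_c^\infty(\R)$ is nonzero, and $v*\eta_2=v_0*\bar\eta_2*\eta_2$ is
real. Choose $c\ne0$ such that $|c|\,\|v\|_\infty<1$ and
$\re\big(c\,\overline{\widetilde\kappa_2(\zeta)}\big)=0$.

Let $\theta$ be a positive smooth function which equals $e^{-x^2}$ for
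large $|x|$, and equals $1$ on an interval containing $\supp v$ and
$\supp v+\supp\kappa_j-\supp\kappa_j$, $j=1,2$. Put
\[
 f=e_\zeta(\theta+cv),\qquad g=e_\zeta(\theta-cv).
\]
These are Schwartz functions without zeros. They are distinct and agree
outside a compact set, so $f\not\sim g$. Outside $\supp v+\supp\kappa_j$ we
have $f*\kappa_j=g*\kappa_j$. On this set, by \eqref{eq:mod},
\[
 |f*\kappa_j|^2-|g*\kappa_j|^2
 =4|e_\zeta|^2\re\big(c\,\overline{\widetilde\kappa_j(\zeta)}\,
 (v*\eta_j)\big)=0,\qquad j=1,2.\qedhere
\]
\end{proof}

\subsection{Locally integrable signals}

\begin{proof}[Proof of Theorem~\ref{thm:loc}]
Suppose that $f,g\in\Lloc$ have the same measurements on an open set $E$
of times for $k=0,1,3$. We show that $E\cap\Omega(f,g)=\emptyset$, which
gives (i) and (ii) by Lemma~\ref{lem:glue}.

Otherwise, apply Lemma~\ref{lem:linear} to an open interval
$J\subset E\cap\Omega(f,g)$, and fix $t\in J$. Then
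$u_0,u_1,u_3\in\mathcal N_t$.

If the $\rho_k$ are rotations, the three functions $h_k=e_ku_k$ lie in the
span of $f$ and $g$, so they are linearly dependent. By admissibility, one
of them vanishes on $I_t$. This contradicts $t\in\Omega(f,g)$.

If the $\rho_k$ are reflections, put $\mu_k=\lambda_ke_{2k}$. By
\eqref{eq:hk},
$(\mu_1-\mu_3)h_0+(\mu_3-\mu_0)h_1+(\mu_0-\mu_1)h_3=0$, that is,
\[
 (\lambda_1e_2-\lambda_3e_6)u_0+(\lambda_3e_7-\lambda_0e_1)u_1
 +(\lambda_0e_3-\lambda_1e_5)u_3=0 .
\]
The six exponentials are distinct, so $u_0=u_1=u_3=0$ on $I_t$. Hence
$(\mu_0-\mu_1)\bar f=0$, and so $f=g=0$, on $I_t$. This is again a
contradiction.

The negative assertion follows from Example~\ref{ex:three}.
\end{proof}

\begin{example}\label{ex:three}
Let $\kappa_1,\dots,\kappa_r\in L^1(\R)$, $r\ge3$, have compact support.
Suppose that $\widetilde\kappa_3,\dots,\widetilde\kappa_r$ have a common
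zero $\zeta\in\C$. Then there are nonzero real-analytic functions
$f\not\sim g$ with $|f*\kappa_j|=|g*\kappa_j|$ on $\R$ for all $j$.

This applies to any three kernels. It also applies to the four kernels of
$\phi$ and $\phi'$ at any two frequencies, for every compactly supported
$\phi\in C^1(\R)$.
\end{example}

\begin{proof}
For $j=1,2$, write
$\eta_j:=\overline{\widetilde\kappa_j(\zeta)}e_{-\zeta}\kappa_j=a_j-ib_j$
with $a_j,b_j$ real. Consider the system
\begin{equation}\label{eq:sys}
 v_1*a_j+v_2*b_j=0,\qquad j=1,2 .
\end{equation}
By Lemma~\ref{lem:conv}(i), applied to $a_1*b_2-a_2*b_1$, the determinant
$\widetilde a_1\widetilde b_2-\widetilde a_2\widetilde b_1$ has a zero
$\xi\ne0$. So \eqref{eq:sys} has a nonzero solution
$(c_1e_\xi,c_2e_\xi)$. Its real or its imaginary part is a nonconstant
real solution $(v_1,v_2)$. Put
\[
 v=v_1+iv_2,\qquad f=e_\zeta(v+1),\qquad g=e_\zeta(v-1).
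\]
As $v$ is not constant, $f$ and $g$ are nonzero and $f\not\sim g$. For
$j\ge3$ we have $f*\kappa_j=g*\kappa_j$. For $j=1,2$,
\[
 |f*\kappa_j|^2-|g*\kappa_j|^2=4|e_\zeta|^2\re(v*\eta_j)=0 .
\]

When $r=3$, the hypothesis holds by Lemma~\ref{lem:conv}(i). If $\kappa_3$
and $\kappa_4$ are the kernels of $(\phi,\omega)$ and $(\phi',\omega)$, then
$\widetilde\kappa_4(z)=-i(z-2\pi\omega)\widetilde\kappa_3(z)$, so it holds
in the second case too.
\end{proof}

\begin{remark}
If $\Sigma$ is finite, the intervals in Theorem~\ref{thm:loc}{\rm(ii)}
cannot be replaced by a set $E$ without accumulation points.
\end{remark}

Indeed, only finitely many of the sampled STFT values would then depend on
$f|_{[0,1]}$. We could add to $f$ a nonzero function supported in $[0,1]$
without changing any of them.

We do not know whether some pair of compactly supported windows of another
form determines all nonseparable locally integrable signals from two
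frequencies. By Example~\ref{ex:three}, no two of the four transforms
$\widetilde\kappa_j$ of such a pair could have a common zero.

\section{Powers of the cosine window}

In this section, we rescale so that $B=\pi/2$. Thus $\phi=\cos^\alpha x$ on
$I_0$ and $\psi=\phi\cdot(e_2-1)$. Put $\beta=\alpha+1$ and
$\chi(x)=\cos^\beta x\cdot1_{I_0}(x)$.

We use two standard facts on tempered distributions.
\begin{enumerate}
\item[(a)] A function which is holomorphic for $\im z<0$ and bounded there
by $C(1+|z|)^M(1+|\im z|^{-1})$ is the Fourier--Laplace transform of a
tempered distribution supported in $[0,\infty)$ \cite[\S12]{V}.
\item[(b)] A tempered distribution with spectrum in a half-line is the
boundary value of a function holomorphic in a half-plane, and is therefore
zero if it vanishes on an open interval \cite[Theorem 3.1.15]{H}.
\end{enumerate}

\begin{lemma}\label{lem:mp}
Let $h\in\Lloc$ and $h*\chi=0$ on a bounded interval $(c,d)$. Then, in the
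sense of distributions on $(c-\pi/2,d+\pi/2)$,
\[
 h=\sum_{n\ge1}a_ne_{\beta+2n}+\sum_{n\ge1}b_ne_{-\beta-2n},
\]
where $a_n$ and $b_n$ grow at most polynomially.
\end{lemma}

\begin{proof}
Cauchy's beta integral \cite[(5.12.5)]{DLMF} gives
\[
 \widetilde\chi(z)=\frac{\pi\,2^{-\beta}\,\Gamma(\beta+1)}
 {\Gamma\big(1+\frac{\beta+z}2\big)\Gamma\big(1+\frac{\beta-z}2\big)} .
\]
So the zeros of $\widetilde\chi$ are $\pm(\beta+2n)$, $n\ge1$, and they are
simple. By the reflection formula, $1/\widetilde\chi(z)$ is a constant
multiple of
\[
 \frac{\Gamma\big(1+\frac{\beta+z}2\big)}{\Gamma\big(\frac{z-\beta}2\big)}
 \cdot\frac1{\sin\frac{\pi(z-\beta)}2}.
\]
The first factor is $O((1+|z|)^{\beta+1})$ for $\re z\ge0$, by Stirling's
formula. Since $\widetilde\chi$ is even and $|\sin w|\ge\sinh|\im w|$, we
obtain
\[
 |1/\widetilde\chi(z)|\le C(1+|z|)^{\beta+1}(1+|\im z|^{-1})
 e^{-\pi|\im z|/2},\qquad z\notin\R .
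\]
Applying (a) to $e^{i\pi z/2}/\widetilde\chi(z)$, we find a tempered
distribution $\Delta_+$ supported in $[\pi/2,\infty)$ with
$\Delta_+*\chi=\delta_0$. Its reflection $\Delta_-$ is supported in
$(-\infty,-\pi/2]$ and satisfies $\Delta_-*\chi=\delta_0$.

We may assume that $h=0$ outside $[c-\pi/2,d+\pi/2]$. Write
$h*\chi=v_-+v_+$, where $v_-$ and $v_+$ have compact supports in
$(-\infty,c]$ and $[d,\infty)$, respectively. The tempered distribution
\[
 H=h-\Delta_+*v_+-\Delta_-*v_-
\]
equals $h$ on $(c-\pi/2,d+\pi/2)$ and satisfies $H*\chi=0$ on $\R$. The
zeros of $\widetilde\chi$ are simple and uniformly separated. Hence the
Fourier transform of $H$ is a sum of point masses at these zeros, with
coefficients of polynomial growth.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cos}]
Let $\alpha\notin\Z$. The ten frequencies are $\nu/(2\pi)$ with $\nu=2n/5$,
$0\le n\le9$. Suppose that $f,g\in\Lloc$ have the same measurements on an
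open set $E$ of times. By Lemma~\ref{lem:glue}, it is enough to show that
$E\cap\Omega(f,g)=\emptyset$. Assume that this open set contains an open
interval $J$. We reach a contradiction in two steps.

(i) Put $U_\nu(t)=\int f(t+x)\phi(x)e^{-i\nu x}\rmd x$. The measurements at
the frequency $\nu/(2\pi)$ are $|U_\nu|$ and $|U_{\nu+2}-U_\nu|$. For
$0\le j\le4$, let $\nu=2j/5$, $\sigma_j=\nu+1$ and
$W=W_jf:=(e_{-\sigma_j}f)*\chi$. Then $W\in C^1(\R)$, and
\[
 W=\frac12e_{-\sigma_j}(U_\nu+U_{\nu+2}),\qquad
 W'=\frac\beta{2i}e_{-\sigma_j}(U_\nu-U_{\nu+2}).
\]
Consequently,
\begin{align*}
 4|W|^2&=2|U_\nu|^2+2|U_{\nu+2}|^2-|U_{\nu+2}-U_\nu|^2,\\
 4\im(\overline WW')&=\beta\big(|U_{\nu+2}|^2-|U_\nu|^2\big).
\end{align*}
Hence $W_jf$ and $W_jg$ have the same modulus on $J$, and their arguments
have the same derivative wherever this modulus is positive.

Shrinking $J$ five times, we find a bounded interval $(c,d)\subset J$ on
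which each $W_jf$ either has no zeros or is identically zero. On this
interval, $W_jg=\lambda_jW_jf$ with constants $\lambda_j\in\T$. That is,
$h_j:=g-\lambda_jf$ satisfies $(e_{-\sigma_j}h_j)*\chi=0$ on $(c,d)$.

(ii) By Lemma~\ref{lem:mp}, $h_j=P_j+N_j$ on $(c-\pi/2,d+\pi/2)$, where
$P_j$ and $N_j$ are series in $e_{\sigma_j+\beta+2n}$ and
$e_{\sigma_j-\beta-2n}$, $n\ge1$, respectively. With
$p_j=e^{i\pi\sigma_j}$ and $q=e^{i\pi\beta}$, we have
\begin{equation}\label{eq:shift}
 P_j(\cdot+\pi)=p_jq\,P_j,\qquad N_j(\cdot+\pi)=p_j\bar q\,N_j .
\end{equation}
Choose a nonzero vector $(\ell_0,\dots,\ell_4)\in\C^5$ which solves the four
equations
\[
 \sum_j\ell_j=\sum_j\ell_j\lambda_j=\sum_j\ell_j\bar p_j
 =\sum_j\ell_j\bar p_j\lambda_j=0 .
\]
Then $\sum_j\ell_jh_j=0$ and $\sum_j\ell_j\bar p_jh_j(\cdot+\pi)=0$. Put
$P=\sum_j\ell_jP_j$ and $N=\sum_j\ell_jN_j$. By \eqref{eq:shift},
\[
 P+N=0\quad\text{and}\quad qP+\bar qN=0
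 \qquad\text{on }(c-\pi/2,d-\pi/2).
\]
Since $\beta\notin\Z$, we have $q\ne\bar q$. So $P$ and $N$ vanish on this
interval, and by (b) they vanish on $\R$.

The $\sigma_j$ are distinct modulo $2$. Thus the $P_j$ have pairwise
disjoint spectra, and so do the $N_j$. For an index $j$ with $\ell_j\ne0$,
it follows that $P_j=N_j=0$. Hence $g=\lambda_jf$ on $(c-\pi/2,d+\pi/2)$,
which contradicts $(c,d)\subset\Omega(f,g)$.

The case of integer $\alpha$ follows from Example~\ref{ex:int}.
\end{proof}

\begin{example}\label{ex:int}
Let $\kappa_1,\dots,\kappa_r$ be finite linear combinations of exponentials
on $[-B,B]$, extended by zero. Then there are Schwartz functions
$f\not\sim g$, nonzero almost everywhere, with
$|f*\kappa_j|=|g*\kappa_j|$ on $\R$ for all $j$.
\end{example}

\begin{proof}
Choose a polynomial $A\ne0$ such that all the distributions $A(D)\kappa_j$
are supported in $\{-B,B\}$. Put
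\[
 w(x)=\exp\Big(-x^2-\frac1{\sin^2(\pi x/B)}\Big),\qquad
 \epsilon(x)=(-1)^{\lfloor x/B\rfloor},
\]
with $w=0$ on $B\Z$. Both $w$ and $\epsilon w$ are Schwartz functions, flat
on $B\Z$. Let $f=A(D)w$ and $g=A(D)(\epsilon w)=\epsilon f$.

On each interval $(nB,(n+1)B)$, the function $f$ is analytic. It is not
identically zero there, because a nonzero solution of $A(D)w=0$ cannot be
flat at an endpoint. So $f\ne0$ almost everywhere, and $f\not\sim g$.

Finally, $(f*\kappa_j)(t)=(w*A(D)\kappa_j)(t)$ is a linear combination of
derivatives of $w$ at $t-B$ and $t+B$, and $(g*\kappa_j)(t)$ is the same
combination for $\epsilon w$. Since $\epsilon(t-B)=\epsilon(t+B)$, we get
$(g*\kappa_j)(t)=\epsilon(t+B)(f*\kappa_j)(t)$.
\end{proof}

\end{document}
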